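\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The analytical fleet size bound for capacitated depots:\\ a short counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eshragh, Esmaeilbeigi and Middleton bounded the fleet size in split delivery routing with capacitated depots by solving a nonlinear integer program in closed form. Their proof uses dynamic programming and induction on the number of depots. We prove the same theorem, for all values of the parameters, by comparing their greedy allocation directly with an arbitrary feasible one. The comparison counts the depots that use more than one vehicle and adds up the remainders of a division.
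\end{abstract}

\noindent\textbf{\textit{Keywords---}} Fleet size; Split delivery; Capacitated depots; Greedy allocation

\section{Introduction}
\label{sec:intro}

Many models of vehicle routing need an upper bound on the number of vehicles before they can be written down. \citet{EEM} obtained such a bound for split deliveries and capacitated depots under four assumptions:
\begin{itemize}
  \item \texttt{A1}: A vehicle unloads at a single depot.
  \item \texttt{A2}: All vehicles are identical.
  \item \texttt{A3}: No two loads bound for the same depot fit together in one vehicle.
  \item \texttt{A4}: Demands, capacities and loads are integral.
\end{itemize}
Assumption \texttt{A3} reflects the fact that, under the triangle inequality, two lightly loaded routes can be merged at no extra cost. We state it depot by depot, which is how it enters their multi-depot model.

The assumptions lead to two maximization problems, one for a single depot and one for several. The main result of \citet[Theorem~1]{EEM} is a formula for the optimal value of the second problem. Their proof, which is the only earlier one known to us, rests on five lemmas and a dynamic programming recursion. It settles the problem for two depots by a nested case analysis. It then adds depots one at a time, rearranging a solution and reoptimizing two of its entries at each step.

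We give a proof that needs no recursion, induction or exchange of demand between depots. The formula singles out an index $\ell$. If an allocation uses more than one vehicle at fewer than $\ell$ depots, the depot capacities prevent it from beating the formula. If it does so at $\ell$ or more depots, the total demand prevents it. The only preparation is a lemma on division with remainder.

The two models, the functions $\pi$ and $\theta$, the formula and the greedy allocation below are all due to \citet{EEM}. The facts in our Lemma~\ref{lem:rem} are essentially contained in their Lemma~1 and the proof of their Proposition~1, and we prove them afresh. Our contribution is the optimality argument, which sums the remainders over all depots at once. Its ingredients are familiar in integer programming. \citet{MT} strengthen knapsack bounds by constraining the cardinality of an optimal solution, and our last step is integer rounding in the manner of \citet{Chvatal}. No result from these papers is assumed.

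Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:single} recalls the single-depot bound, Section~\ref{sec:multi} proves the main theorem, and Section~\ref{sec:conclusion} comments on why the argument works.

\section{Notation}
\label{sec:notation}

We write $\mathbb{Z}_0=\{0,1,2,\dots\}$ and $\mathbb{Z}_+=\{1,2,\dots\}$. An instance consists of a total demand $\varDelta\in\mathbb{Z}_0$, a vehicle capacity $q\in\mathbb{Z}_+$, and $n\ge1$ depots with integer capacities $c_1\ge\dots\ge c_n\ge1$. Put
\[
a\coloneqq\left\lceil\frac{q+1}{2}\right\rceil,\qquad
b\coloneqq\left\lfloor\frac{q+1}{2}\right\rfloor,
\]
so that $a+b=q+1$ and $1\le b\le a\le q$. These are the numbers $\lceil Q\rceil$ and $\lfloor Q\rfloor$ of \citet{EEM}. Empty sums are zero.

\section{Single depot}
\label{sec:single}

For one depot, \citet{Labbe} gave the bound $\lceil2\varDelta/q\rceil$ and \citet{Archetti} gave $2\lceil\varDelta/q\rceil$. The single-depot formulation (\texttt{SDF}) of \citet{EEM} asks for the largest $m\in\mathbb{Z}_0$ for which there are loads $v_1,\dots,v_m\in\{1,\dots,q\}$ with
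\[
\sum_{i=1}^m v_i=\varDelta,\qquad v_i+v_j\ge q+1\quad(i\ne j).
\]
Its value is expressed through the non-decreasing function $\pi\colon\mathbb{Z}_0\to\mathbb{Z}_0$ given by
\[
\pi(\alpha)\coloneqq
\begin{cases}
0 & \alpha=0\\
1 & 1\le\alpha\le q\\
\lceil(\alpha-q)/a\rceil+1 & \alpha>q.
\end{cases}
\]
For $k\in\mathbb{Z}_+$, the ceiling equals $k$ exactly when $a(k-1)+1\le\alpha-q\le ak$. As $b=q-a+1$, this reads
\begin{equation}
\pi(\alpha)=k+1\quad\Longleftrightarrow\quad ak+b\le\alpha\le ak+q.
\label{eq:levels}
\end{equation}
The following proposition explains the meaning of $\pi$. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[\citealp{EEM}]
\label{prop:single}
The \texttt{SDF} has optimal value $\pi(\varDelta)$.
\end{proposition}

\begin{proof}
This is immediate for $\varDelta\le q$, so let $\varDelta>q$. Any solution then has $m\ge2$. Its two lightest loads total at least $a+b$. The heavier of these two is at least $a$, and hence so is each of the other $m-2$ loads. Thus $\varDelta\ge a(m-1)+b$, and \eqref{eq:levels} and monotonicity give $m\le\pi(\varDelta)$. Conversely, take $k=\pi(\varDelta)-1$ loads equal to $a$ and a last load $\varDelta-ak$. By \eqref{eq:levels} the last load lies between $b$ and $q$, so these loads are feasible.
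\end{proof}

\section{Multiple depots}
\label{sec:multi}

A depot that receives $x_i$ units uses at most $\pi(x_i)$ vehicles. The whole fleet is therefore bounded by the optimal value of the multi-depot formulation (\texttt{MDF}):
\begin{align*}
\max~~ & F(\bm{x})\coloneqq\sum_{i=1}^n\pi(x_i)\\
\text{s.t.}~~ & \sum_{i=1}^n x_i\le\varDelta,\qquad
x_i\in\{0,\dots,c_i\}\quad(i=1,\dots,n).
\end{align*}
For $\alpha\in\mathbb{Z}_0$, define $\theta(\alpha)$ by
\[
\theta(\alpha)\coloneqq
\begin{cases}
\pi(\alpha) & \alpha\le q\\
a(\pi(\alpha)-1)+b & \alpha>q,
\end{cases}
\]
and define the \emph{remainder} $\rho(\alpha)$ by
\begin{equation}
\alpha=a(\pi(\alpha)-1)+\rho(\alpha).
\label{eq:rem}
\end{equation}
For $\alpha\ge1$, the remainder is the load left for the last of $\pi(\alpha)$ vehicles when each of the others carries $a$ units.

\begin{lemma}
\label{lem:rem}
\textup{(i)} For $\alpha\in\mathbb{Z}_0$ we have $1\le\rho(\alpha)\le q$. If $\alpha>q$, then $\rho(\alpha)\ge b$.

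\noindent\textup{(ii)} For $\alpha\in\mathbb{Z}_+$ we have $1\le\theta(\alpha)\le\alpha$, $\pi(\theta(\alpha))=\pi(\alpha)$ and $\rho(\theta(\alpha))\le b$.
\end{lemma}

\begin{proof}
We have $\rho(0)=a$, and for $1\le\alpha\le q$ we have $\rho(\alpha)=\alpha$ and $\theta(\alpha)=1$. Any $\alpha>q$ lies in one of the intervals \eqref{eq:levels}. On that interval $\pi$ is constant, $\rho$ increases from $b$ to $q$, and $\theta(\alpha)$ is the left endpoint.
\end{proof}

\citet{EEM} state their theorem for the first $j$ depots and a demand $\delta_j\ge j$. That is the statement below with $n=j$ and $\varDelta=\delta_j$.

\begin{theorem}[\citealp{EEM}]
\label{thm:main}
Let $\varDelta\ge n$. For $k=1,\dots,n$ put
\[
\lambda_k\coloneqq\varDelta-n+1-\sum_{i=1}^{k-1}(\theta(c_i)-1),
\]
and let $\ell$ be the last index with $\lambda_\ell\ge1$, which exists because $\lambda_1\ge1$. Then the \texttt{MDF} has optimal value
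\begin{equation}
n-1+\pi(\min(\lambda_\ell,c_\ell))+\sum_{i=1}^{\ell-1}(\pi(c_i)-1).
\label{eq:value}
\end{equation}
\end{theorem}

\begin{proof}
Consider the greedy allocation
\[
\bm{z}\coloneqq\bigl(\theta(c_1),\dots,\theta(c_{\ell-1}),\ \min(\lambda_\ell,c_\ell),\ 1,\dots,1\bigr)\in\mathbb{Z}_+^n.
\]
Its entries other than $z_\ell$ sum to $\varDelta-\lambda_\ell$. Hence, by Lemma~\ref{lem:rem}(ii), $\bm{z}$ is feasible and $F(\bm{z})$ equals~\eqref{eq:value}.

If $\lambda_\ell>c_\ell$, then $\ell=n$, since otherwise $\lambda_{\ell+1}=\lambda_\ell-\theta(c_\ell)+1\ge1$. In that event $F(\bm{z})=\sum_i\pi(c_i)$, which no feasible allocation exceeds. We may therefore assume that $\lambda_\ell\le c_\ell$, so that $\sum_i z_i=\varDelta$. Let $\bm{x}$ be any feasible allocation, and put $\mathcal{S}\coloneqq\{i:x_i>q\}$.

\medskip
\noindent\textbf{Case 1: $|\mathcal{S}|<\ell$.} We have $\pi(x_i)\le1$ outside $\mathcal{S}$, and the numbers $\pi(c_i)-1$ are non-negative and non-increasing in $i$. Thus
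\[
F(\bm{x})\le n+\sum_{i\in\mathcal{S}}(\pi(c_i)-1)
\le n+\sum_{i=1}^{\ell-1}(\pi(c_i)-1)\le F(\bm{z}).
\]

\noindent\textbf{Case 2: $|\mathcal{S}|\ge\ell$.} Lemma~\ref{lem:rem}, applied to each entry, and $\rho(1)=1$ give
\[
\sum_{i=1}^n\rho(x_i)\ge\ell b+(n-\ell),\qquad
\sum_{i=1}^n\rho(z_i)\le(\ell-1)b+q+(n-\ell).
\]
Summing \eqref{eq:rem} over the entries of both allocations, and using $\sum_i x_i\le\varDelta=\sum_i z_i$, we get
\[
a\bigl(F(\bm{x})-F(\bm{z})\bigr)
=\sum_{i=1}^n(x_i-z_i)+\sum_{i=1}^n\bigl(\rho(z_i)-\rho(x_i)\bigr)
\le q-b<a.
\]
Since $F$ takes integer values, $F(\bm{x})\le F(\bm{z})$.
\end{proof}

By Lemma~\ref{lem:rem}(ii), replacing $z_\ell$ with $\theta(z_\ell)$ preserves feasibility and the objective value. This gives exactly the optimal policy of \citet{EEM}.

Table~\ref{tab:summary} lists the four ranges of $\varDelta$ that they distinguish, and we check its first three rows for completeness. For the first row, \eqref{eq:rem} and $\rho\ge1$ give $\pi(\alpha)\le\alpha$ for $\alpha\ge1$. So $F(\bm{x})\le\varDelta$, with equality when $\varDelta$ depots receive one unit each. For the next two rows, note that every entry of $\bm{z}$ lies between $1$ and $\varDelta-n+1$. In the second row this gives $\pi(z_i)=1$ for all $i$. In the third row, either $\ell=1$ and $\bm{z}=(\varDelta-n+1,1,\dots,1)$, or $z_1=\theta(c_1)\le\varDelta-n+1\le c_1$. In the latter case $\pi(z_1)=\pi(\varDelta-n+1)$, and each other entry is at most $c_1-\theta(c_1)\le q-b$ and so contributes one vehicle.

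\begin{table}[ht]
\centering
\caption{The value of the \texttt{MDF} by range of total demand \citep{EEM}}
\label{tab:summary}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Range & Value\\
\midrule
$0\le\varDelta\le n$ & $\varDelta$\\
$n\le\varDelta<n+q$ & $n$\\
$n+q\le\varDelta\le c_1$ & $n-1+\pi(\varDelta-n+1)$\\
$\max(n+q,c_1)\le\varDelta$ & Formula \eqref{eq:value}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We have proved the fleet size formula of \citet{EEM} by a direct comparison of two allocations. The reason this suffices can be read off \eqref{eq:levels}. At any depot, the first vehicle requires one unit of demand, the second requires $q$ more, and each later one requires $a$ more. After the first, then, all vehicles have the same price $a$, apart from a surcharge $q-a$ that is paid once by every depot with a second vehicle. This is the structure of a knapsack problem with set-up weights \citep[compare][]{MJ}. Here the surcharge is the same at every depot, so only the number of depots that pay it matters.

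The proofs of Lemma~\ref{lem:rem} and Theorem~\ref{thm:main} use only that $a$ and $b$ are positive integers with sum $q+1$. Formula \eqref{eq:value} therefore remains valid when $\pi$ and $\theta$ are defined from any such pair. The particular value of $a$ is needed only to interpret $\pi$ in Proposition~\ref{prop:single}.

\begin{thebibliography}{9}

\bibitem[Archetti et~al.(2011)]{Archetti}
Archetti, C., Bianchessi, N., and Speranza, M.~G. (2011).
A column generation approach for the split delivery vehicle routing problem.
\emph{Networks}, 58(4):241--254.

\bibitem[Chv\'atal(1973)]{Chvatal}
Chv\'atal, V. (1973).
Edmonds polytopes and a hierarchy of combinatorial problems.
\emph{Discrete Mathematics}, 4(4):305--337.

\bibitem[Eshragh et~al.(2019)]{EEM}
Eshragh, A., Esmaeilbeigi, R., and Middleton, R. (2019).
An analytical bound on the fleet size in vehicle routing problems: a dynamic programming approach.
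arXiv:1905.05557, revised April 2020.

\bibitem[Labb\'e et~al.(1991)]{Labbe}
Labb\'e, M., Laporte, G., and Mercure, H. (1991).
Capacitated vehicle routing on trees.
\emph{Operations Research}, 39(4):616--622.

\bibitem[Martello and Toth(1997)]{MT}
Martello, S. and Toth, P. (1997).
Upper bounds and algorithms for hard 0-1 knapsack problems.
\emph{Operations Research}, 45(5):768--778.

\bibitem[McLay and Jacobson(2007)]{MJ}
McLay, L.~A. and Jacobson, S.~H. (2007).
Integer knapsack problems with set-up weights.
\emph{Computational Optimization and Applications}, 37:35--47.

\end{thebibliography}
\end{document}
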